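# KARCHER MEANS UNDER A LOWER RICCI CURVATURE BOUND: THE MEAN VALUE EQUATION ON RCD(K,N) SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric data often lie in spaces that are not smooth, such as shape spaces, convex surfaces or limits of manifolds. On a complete Riemannian manifold, the cut locus of a Karcher mean has probability zero, and the logarithm of the data at the mean is centered. The known proofs rely on a local lower bound for the sectional curvature.

We extend both statements to every RCD(K,N) space with N finite, and to every law of finite variance. The cut locus is defined through the heat kernel, and it is the usual one on a closed manifold. Almost every data point is joined to the mean by a single geodesic, and the initial velocity of this geodesic is a centered random vector in a Euclidean space. If the law is not singular with respect to the reference measure, the mean is a regular point and the covariance matrix has full rank. On a noncollapsed space, the volume density at the mean is almost surely at least the density at the data point.

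## 1. INTRODUCTION

The mean $x$ of a random vector $\mathbf z$ is determined by the equation $\mathbf E[\mathbf z-x]=0$. For a random primitive $\mathbf z$, that is, a random point of a metric space, one minimizes instead the variance
$$\sigma^2(y)=\mathbf E\big[d(y,\mathbf z)^2\big].$$
Its local minima are called *Karcher means*, after [20]. Pennec [25, Theorem 1] showed that, on a compact Riemannian manifold or a manifold without cut locus, they satisfy
$$\mathbf E\big[\overrightarrow{x\mathbf z}\big]=0,\qquad\text{where }\overrightarrow{xz}=\exp_x^{-1}(z).\tag{1}$$

This equation makes sense only if $\mathbf z$ avoids the cut locus of $x$. That property was assumed in [26], studied by Le and Barden [21], and proved on all complete manifolds by Lytchak and Huckemann [22]. In finite-dimensional Alexandrov spaces, uniqueness of the geodesics from the mean to the data is treated in [22, Theorem 7.6] (see also [18, Lemma 2.2]), and the linear structure of their directions in [24, 29]. For quotients of manifolds by isometric actions, Huckemann [17] proved *manifold stability*: the mean lies in the regular part as soon as the data do with positive probability.

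In all these settings the squared distance is semiconcave. Here we keep only a lower bound on the Ricci curvature and an upper bound on the dimension, in the form of the RCD(K,N) condition. This class contains the finite-dimensional Alexandrov spaces [27, 30] and the limits of manifolds of a fixed dimension with a uniform lower Ricci bound. Semiconcavity is no longer available, and the angle between two geodesics need not exist [9]. Structure theorems that hold almost everywhere say nothing about one prescribed point such as a mean. Thus even the vector $\overrightarrow{xz}$ has to be constructed.

Let $x$ be a Karcher mean of a random primitive of finite variance in an RCD(K,N) space, $N<\infty$. We prove the following.

- The cut locus of $x$ (Definition 1) has probability zero. Outside it, geodesics from $x$ are unique, their initial velocities lie in a Euclidean space, and the first variation formula holds. Equation (1) is satisfied (Theorems 1 and 2).
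- If the law is not singular with respect to the reference measure, then $x$ is a regular point and the covariance matrix has full rank (Theorem 3).
- If the space is noncollapsed, manifold stability holds for every such law, singular or not (Theorem 4).

Several ideas are borrowed. The principle that a cut point has Laplacian $-\infty$, which is impossible at a minimum, is that of [22] and rests on Générau's theorem [14]. Smoothing distance functions by the heat flow, and turning an $L^2$ bound along a geodesic into Hölder continuity, goes back to Colding and Naber [8] and Deng [12]. Their estimates concern the interior of a geodesic, whereas we must reach the endpoint $x$. The use of the entropy of the heat kernel to measure volume, and its differentiation in the base point, appear in the work of Ni [23] and Bamler [4].

The rest of this section lists the known facts that we use. Section 2 deals with the cut locus and geodesics, Section 3 with equation (1), and Section 4 with the regularity of the space at the mean.

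### 1.1. Distance, measure and Laplacian

Throughout, $(\mathcal M,d,m)$ is an RCD(K,N) space with $1<N<\infty$, with full support and more than one point. We may take $K=-\kappa\le0$. Geodesics are always minimizing. We write $d_z=d(z,\cdot)$ and $V(y,r)=m(B_r(y))$. Integrals are taken against $m$ unless another measure is shown, and $C$ denotes constants that may change from line to line.

The space is proper and geodesic, and $m$ has no atom. The Bishop–Gromov inequality gives $V(y,R)\le C(R/r)^Ne^{CR}V(y,r)$ for $r\le R$. For a locally Lipschitz function, $|\nabla g|$ equals the local slope $\operatorname{lip}g$ almost everywhere [7]. The Laplacian of $d_z^2$ is a signed Radon measure, and [16]
$$\Delta d_z^2\le C(1+d_z)\,m.\tag{2}$$

### 1.2. Heat kernel

The heat semigroup $P_t=e^{t\Delta}$ has a symmetric, locally Lipschitz kernel $p_t(y,w)$ of mass one. For $0<t\le2$ we have [19, 10]
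$$p_t\ge\frac{e^{-d(y,w)^2/3t}}{C\,V(y,\sqrt t)},\qquad p_t+\sqrt t\,|\nabla_wp_t|+t\,|\partial_tp_t|\le\frac{C\,e^{-d(y,w)^2/5t}}{V(y,\sqrt t)}.\tag{3}$$
These bounds justify the integrations by parts against the kernel below, by inserting cutoff functions. With (2), they give
$$P_td_y^{\,p}(y)\le Ct^{p/2}\quad(1\le p\le4),\qquad P_td_z^2\le d_z^2+C(1+d_z)\,t.\tag{4}$$

For $g$ Lipschitz with compact support, the Bakry–Ledoux estimate holds at every point [13, Section 4]:
$$(\operatorname{lip}P_tg)^2+\frac{2t}N(\Delta P_tg)^2\le e^{2\kappa t}P_t|\nabla g|^2.\tag{5}$$
For $g$ Lipschitz, the function $\operatorname{Var}_tg=P_t(g^2)-(P_tg)^2$ satisfies [1]
$$2te^{-2\kappa t}|\nabla P_tg|^2\le\operatorname{Var}_tg\le2te^{2\kappa t}P_t|\nabla g|^2.\tag{6}$$
The first inequality holds almost everywhere. The second holds everywhere, since both of its sides are continuous.

For $\rho=p_t(y,\cdot)$, we define the information and the Fisher information
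$$J_t(y)=\int\rho\log\rho,\qquad I_t(y)=\int\frac{|\nabla\rho|^2}{\rho}.$$
By (3), $\partial_tJ_t=-I_t$ and $I_t\le C/t$. The function $e^{-2\kappa t}I_t(y)$ is nonincreasing in $t$, by the estimate $|\nabla P_tg|\le e^{\kappa t}P_t|\nabla g|$ of [28] and the Cauchy–Schwarz inequality.

### 1.3. Tangent cones and regular points

If $r_i\to0$, a subsequence of the rescaled spaces $(\mathcal M,d/r_i,m/V(y,r_i),y)$ converges in the pointed measured Gromov–Hausdorff sense. The limit $(Y,d_Y,m_Y,o)$ is an RCD(0,N) space, called a *tangent cone* at $y$. The heat kernels converge locally uniformly [2]. By (3), we may therefore pass to the limit in heat integrals of converging functions of uniformly polynomial growth.

By Gigli's splitting theorem [15], $Y=\mathbb R^j\times Y_0$ with $j\le N$, where $Y_0$ is a point or an RCD space containing no line. The measure and the heat kernel are products.

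A harmonic function $b$ on $Y$ with $|\nabla b|=1$ is the coordinate of a splitting of $Y$ [3, Lemma 1.21]. Every line of $Y$ is parallel to the factor $\mathbb R^j$. Hence, if $b(o)=0$,
$$b(v,y_0)=\langle e,v\rangle\quad\text{for a unit vector }e\in\mathbb R^j.\tag{7}$$

There is an integer $n\le N$, the *essential dimension*, such that at almost every $y$ all tangent cones are $\mathbb R^n$ with a multiple of Lebesgue measure [5]. Such points are called *regular*. Moreover, $V(y,r)=O(r^n)$ at almost every $y$ [2].

The space is *noncollapsed* if $m=\mathcal H^N$. In that case [11], $n=N$, and the density
$$\theta(y)=\lim_{r\to0}\frac{V(y,r)}{\omega_Nr^N}\in(0,1]$$
is lower semicontinuous and equals $1$ exactly at regular points. Here $\omega_N$ is the volume of the Euclidean unit ball. Every tangent cone of a noncollapsed space is a metric cone with $m_Y(B_r(o))=r^N$ and $\Delta d_o^2=2N$.

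### 1.4. Polar coordinates

Fix $x$. By [6], the space is covered up to a null set by disjoint unit speed geodesics $\gamma_\alpha:(0,L_\alpha)\to\mathcal M$ issuing from $x$, called *needles*. There is a measure $d\alpha$ on the set of needles such that
$$\int g\,dm=\int\!\!\int_0^{L_\alpha}g(\gamma_\alpha(s))\,h_\alpha(s)\,ds\,d\alpha\tag{8}$$
for Borel $g\ge0$, with $h_\alpha$ positive and locally Lipschitz. For almost all $\alpha$ and $s$, the absolutely continuous part of $\Delta(d_x^2/2)$ has density $1+s\,h_\alpha'(s)/h_\alpha(s)$ at $\gamma_\alpha(s)$.

## 2. CUT LOCUS AND GEODESICS

Until Section 3.3, $x$ is an arbitrary point of $\mathcal M$.

### 2.1. Detecting cut points with the heat kernel

Consider the quotient
$$\lambda_t(z)=\frac{d(x,z)^2-P_td_z^2(x)}{t}.$$
On a closed manifold, it tends to $-\Delta d_z^2(x)$ when $z$ is not a cut point of $x$. When $z$ is a cut point, $d_z^2$ has $C^2$ upper support functions at $x$ with arbitrarily negative Laplacian ([14], [22, Remark 6.2]), so $\lambda_t(z)\to+\infty$. The following definition therefore gives the usual cut locus on a closed manifold.

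**Definition 1 (Cut locus)** *Let $t_j=2^{-j}$. The set $\mathcal D(x)$ consists of the points $z$ such that*
$$\liminf_{j\to\infty}\lambda_{t_j}(z)<+\infty\qquad\text{and}\qquad\sup_{j\ge0}\,t_j^{1/4}\lambda_{t_j}(z)<+\infty.$$
*Its complement $\mathcal C(x)$ is the cut locus of $x$.*

Both sets are Borel, and $x\in\mathcal D(x)$.

**Rounded distance.** Let $L=d(x,z)$ and $0<r<L$. Put $\varphi=d_z$ where $d_z\ge r$, and $\varphi=(d_z^2+r^2)/2r$ elsewhere. This function is 1-Lipschitz, and $\varphi\ge d_z$. It is a concave $C^{1,1}$ function of $d_z^2$, with derivative $1/(2\max(d_z,r))$. The chain rule and (2) give, with $C_0=C(1+1/r)$,
$$\Delta\varphi\le C_0\,m,\qquad P_t\varphi\le\varphi+C_0t.\tag{9}$$
Since $d_z^2-L^2=2L(d_z-L)+(d_z-L)^2$ and $|d_z-L|\le d_x$, the moment bound in (4) gives a reverse inequality at $x$:
$$\varphi(x)-P_t\varphi(x)\le L-P_td_z(x)\le\frac{t\,(\lambda_t(z)+C)}{2L}.\tag{10}$$

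### 2.2. Moving the heat kernel along a geodesic

Let $\gamma:[0,L]\to\mathcal M$ be a unit speed geodesic from $x$ to $z\neq x$. Fix $\ell\in(0,L)$ and $t\in(0,1]$, and put $\rho=p_t(\gamma_s,\cdot)$ for $s\in[0,\ell]$.

By (3) and the symmetry of the kernel, $s\mapsto p_t(\gamma_s,w)$ is Lipschitz, with a constant that has Gaussian decay in $d(x,w)$. By Fubini's theorem, for almost every $s$ the derivative $\partial_s\rho$ exists $m$-almost everywhere. Fix such an $s$.

Call $g$ *admissible* if it is locally Lipschitz, grows at most quadratically, and $\|\nabla g\|_\rho^2=\int|\nabla g|^2\rho$ is finite. Put
$$A(g)=\int g\,\partial_s\rho,\qquad B(g)=\int g\,\partial_t\rho=-\int\langle\nabla g,\nabla\rho\rangle.$$
These are the derivatives of $P_tg(\gamma_s)$ in $s$ and in $t$. By (5), the bilinear form
$$Q(g,h)=e^{2\kappa t}\int\langle\nabla g,\nabla h\rangle\rho-A(g)A(h)-\frac{2t}NB(g)B(h)\tag{11}$$
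is positive semidefinite on compactly supported Lipschitz functions. Multiplying by cutoffs extends this to all admissible functions.

The function $\log\rho$ is admissible by (3). Write $I=I_t(\gamma_s)$, and let $J'$ be the derivative of the Lipschitz function $s\mapsto J_t(\gamma_s)$. Since $A(1)=0$,
$$A(\log\rho)=J',\qquad B(\log\rho)=-I,\qquad\|\nabla\log\rho\|_\rho^2=I.$$

**An almost null vector.** Suppose now that $\lambda_t(z)\le\Lambda$. Let $\varphi$ be the rounded distance with $r=L-\ell$, and put $f=-\varphi$. From $Q(f,f)\ge0$ we get $|A(f)|\le e^{\kappa t}$, so
$$\varepsilon(s)=e^{\kappa t}-A(f)$$
is nonnegative and bounded. By (9) and (10),
$$\int_0^\ell A(f)\,ds=P_t\varphi(x)-P_t\varphi(\gamma_\ell)\ge\ell-Ct.$$
Hence $\int_0^\ell\varepsilon\,ds\le Ct$, and the function $H=1+\sqrt{\varepsilon/t}$ satisfies $\int_0^\ell H^2ds\le C$. Moreover,
$$Q(f,f)+\frac{2t}NB(f)^2\le e^{2\kappa t}-A(f)^2\le CtH^2.$$
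Using $\varepsilon\le C\sqrt\varepsilon$ and the Cauchy–Schwarz inequality for $Q$, we obtain
$$|B(f)|\le CH,\qquad|1-A(f)|\le C\sqrt t\,H,\qquad|Q(f,g)|\le C\sqrt t\,H\sqrt{Q(g,g)}.\tag{12}$$
Each of $|A(g)|$, $\sqrt t\,|B(g)|$ and $\sqrt{Q(g,g)}$ is at most $C\|\nabla g\|_\rho$. Substituting (12) in (11) therefore gives
$$\Big|A(g)+\int\langle\nabla\varphi,\nabla g\rangle\rho\Big|\le C\sqrt t\,H\,\|\nabla g\|_\rho.\tag{13}$$

**Variation of the information.** Put $\delta=e^{2\kappa t}-2tI/N$. Then
$$Q(\log\rho,\log\rho)=\delta I-J'^2,\qquad Q(f,\log\rho)=-\delta B(f)-A(f)J'.$$
The first identity shows that $0\le\delta\le C$, and that $|J'|$ and $\sqrt{Q(\log\rho,\log\rho)}$ are both at most $C\sqrt{\delta/t}$. The second, with (12), then gives
$$|J'|\le|Q(f,\log\rho)|+\delta|B(f)|+|1-A(f)|\,|J'|\le C\sqrt\delta\,H.\tag{14}$$

**Lemma 1 (Motion of the heat kernel)** *If $\lambda_t(z)\le\Lambda$, there is a function $H\ge1$ with $\int_0^\ell H^2ds\le C$ such that $|B(\varphi)|\le CH$, (13) and (14) hold for almost every $s\in[0,\ell]$. The constants depend only on $\kappa$, $N$, $\Lambda$, an upper bound for $L$ and a positive lower bound for $L-\ell$. In particular, they do not depend on $t$.*

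### 2.3. Uniqueness of the geodesic

Keep the assumption $\lambda_t(z)\le\Lambda$. Let $\gamma^1,\gamma^2$ be two unit speed geodesics from $x$ to $z$. We index the objects of Section 2.2 accordingly, and put $H=H_1+H_2$. We compare the geodesics through the overlap of their kernels:
$$q(s)=\int\rho_1\rho_2=p_{2t}(\gamma_s^1,\gamma_s^2),\qquad q_i(s)=\int\rho_i^2.$$
By (3), both $q_i$ and $\sup\rho_i$ are comparable to $1/V(\gamma_s^i,\sqrt t)$. Thus
$$\|\nabla\rho_2\|_{\rho_1}^2\le\sup\rho_1\cdot\sup\rho_2\cdot I_t(\gamma^2_s)\le Cq_1q_2/t,$$
and the same holds with the indices exchanged. For almost every $s$ we have $q'=A_1(\rho_2)+A_2(\rho_1)$. Applying (13) twice,
$$\Big|q'-\int\rho_1\rho_2\,d(\Delta\varphi)\Big|\le CH\sqrt{q_1q_2}.$$

To bound the integral, write $\Delta\varphi=C_0m-\nu$ with $\nu\ge0$. We have
$$\int\rho_i\,d\nu=C_0-B_i(\varphi)\le CH,\qquad\rho_1\rho_2\le C\sqrt{q_1q_2}\,(\rho_1+\rho_2).$$
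It follows that
$$|q'|\le CH\sqrt{q_1q_2}.\tag{15}$$

Taking the same geodesic twice gives $|(\log q_i)'|\le CH$. In particular, $V(x,\sqrt t)\le C\,V(\gamma^i_\ell,\sqrt t)$.

The ratio $R_t=q/\sqrt{q_1q_2}$ lies in $[0,1]$, so (15) also gives $|R_t'|\le CH$. Therefore
$$|R_t(s)-R_t(s')|\le C|s-s'|^{1/2}\qquad\text{on }[0,\ell].$$
If $z\in\mathcal D(x)$, this holds with one constant along a sequence $t\to0$. Now $R_t(s)=1$ when $\gamma_s^1=\gamma_s^2$. When $\gamma^1_s\ne\gamma^2_s$, (3) and the Bishop–Gromov inequality give $R_t(s)\to0$. Hence the indicator of $\{s:\gamma^1_s=\gamma^2_s\}$ is continuous on $[0,\ell]$. It equals $1$ at $s=0$, and $\ell<L$ is arbitrary, so the geodesics coincide.

**Lemma 2 (Geodesics outside the cut locus)** *Every $z\in\mathcal D(x)$ is joined to $x$ by exactly one geodesic. Moreover, under the hypothesis of Lemma 1 and with the same dependence of the constant,*
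$$V(x,\sqrt t)\le C\,V(\gamma_\ell,\sqrt t).\tag{16}$$

## 3. THE EQUATION OF A KARCHER MEAN

### 3.1. A dot product between directions

For $z\in\mathcal D(x)\setminus\{x\}$, let $\varphi_z$ be the rounded distance with $r=d(x,z)/2$. In Sections 3.1 and 3.2, constants may depend on the points involved. By (10) and Definition 1,
$$\varphi_z(x)-P_t\varphi_z(x)\le Ct^{3/4}\qquad\text{for }t\in\{t_j\}.\tag{17}$$

Consider the positive semidefinite quadratic forms $v_t(g)=\operatorname{Var}_tg(x)/2t$. We show that $v_{t_j}(g)$ converges for every finite linear combination $g$ of the $\varphi_z$.

The semigroup property and the two inequalities (6) give
$$\operatorname{Var}_{2t}g=P_t(\operatorname{Var}_tg)+\operatorname{Var}_t(P_tg)\ge2e^{-4\kappa t}\operatorname{Var}_t(P_tg).$$
In other words, $v_t(P_tg)\le e^{4\kappa t}v_{2t}(g)$.

Next let $t=t_j\le1/2$ and $h=P_t\varphi_z-\varphi_z$. By (4) and (9), $|h|\le C\sqrt t$ and $h\le C_0t$. The second bound implies $|h|\le2C_0t-h$. With (9) and (17), this gives
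$$P_t|h|(x)\le2C_0t+P_t\varphi_z(x)-P_{2t}\varphi_z(x)\le Ct^{3/4}.$$
Hence $v_t(h)\le P_t(h^2)(x)/2t\le Ct^{1/4}$. By the triangle inequality for $\sqrt{v_t}$,
$$\sqrt{v_t(g)}\le e^{2\kappa t}\sqrt{v_{2t}(g)}+Ct^{1/8}.$$
The sequence $\sqrt{v_{t_j}(g)}$ is bounded by (6), and its positive increments are summable. It therefore converges. By polarization we may define
$$c(z,w)=\lim_{j\to\infty}\frac{P_{t_j}(\varphi_z\varphi_w)(x)-P_{t_j}\varphi_z(x)\,P_{t_j}\varphi_w(x)}{2t_j}.\tag{18}$$
This function is Borel, as a pointwise limit of continuous functions. Its definition involves no choice of a tangent cone.

### 3.2. Logarithm and first variation

**Distance functions become linear.** Take any sequence $r_i\to0$ and finitely many points $z\in\mathcal D(x)\setminus\{x\}$. Let $t(i)$ be the element of $\{t_j\}$ in $(r_i^2/2,r_i^2]$. After passing to a subsequence:

- the rescaled spaces converge to a tangent cone $Y=\mathbb R^j\times Y_0$;
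- $t(i)/r_i^2$ converges to some $\tau_0\in[1/2,1]$;
- each function $(\varphi_z(x)-\varphi_z)/r_i$ converges locally uniformly to a 1-Lipschitz function $b_z$ with $b_z(o)=0$.

By (9), $P_\tau b_z\ge b_z$ on $Y$ for every $\tau>0$. Thus $P_\tau b_z$ is nondecreasing in $\tau$. By (17), $P_\tau b_z(o)\le0$ for $\tau=2^l\tau_0$, $l\in\mathbb N$. Consequently $P_\tau b_z(o)=0$ for all $\tau$.

The continuous nonnegative function $P_\tau b_z-b_z$ then has integral zero against the positive kernel $p_\tau(o,\cdot)$. It vanishes, so $b_z$ is harmonic.

From each point of $Y$, a limit of geodesics directed to $z$ gives a ray along which $b_z$ increases at unit speed. Hence $|\nabla b_z|=1$. By (7), $b_z=\langle e_z,\cdot\rangle$ for a unit vector $e_z\in\mathbb R^j$. Passing to the limit in (18) along $t(i)$, and using the Gaussian kernel of $\mathbb R^j$, we get
$$c(z,w)=\langle e_z,e_w\rangle.\tag{19}$$

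The point at distance $sr_i$ from $x$ on the geodesic to $z$ converges to $se_z$, in the copy of $\mathbb R^j$ through $o$. Indeed, any limit point $y$ satisfies $b_z(y)=d_Y(o,y)=s$.

**A Euclidean space common to all tangent cones.** By (19), every finite matrix $(c(z_a,z_b))$ is positive semidefinite, has unit diagonal and has rank at most $N$. Choose $z_1,\dots,z_k$ for which this matrix is invertible and $k$ is maximal. (If $\mathcal D(x)=\{x\}$, take $k=0$.) Let $\xi_1,\dots,\xi_k$ be a basis of $\mathbb R^k$ with this Gram matrix. Define $\xi_z\in\mathbb R^k$ and $u(y)\in\mathbb R^k$ by
$$\langle\xi_z,\xi_a\rangle=c(z,z_a),\qquad\langle u(y),\xi_a\rangle=d(x,z_a)-d(y,z_a),\qquad1\le a\le k.$$
Finally, put $\overrightarrow{xz}=d(x,z)\,\xi_z$ and $\overrightarrow{xx}=0$.

Repeat the limiting procedure with a finite family that contains $z_1,\dots,z_k$. Identify the span of the $e_{z_a}$ isometrically with $\mathbb R^k$ by $e_{z_a}\mapsto\xi_a$. Then $u/r_i$ converges to the projection of $Y$ onto $\mathbb R^k$. By maximality of $k$, every other $e_z$ lies in this span, and (19) gives $e_z=\xi_z$.

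It follows that $(d(x,z)-d_z-\langle\xi_z,u\rangle)/r_i$ tends to zero locally uniformly in the rescaled spaces, and that the rescaled geodesic to $z$ tends to the ray $s\mapsto s\xi_z$. Every sequence $r_i\to0$ has a subsequence with these properties, and the vectors $\xi_z$ do not depend on the subsequence. This proves the expansions in the following statement.

**Theorem 1 (Logarithm outside the cut locus)** *Let $x$ be any point of an RCD(K,N) space, $N<\infty$. There are an integer $k\le N$, a Borel map $z\mapsto\overrightarrow{xz}$ from $\mathcal D(x)$ to $\mathbb R^k$, and a Lipschitz map $u:\mathcal M\to\mathbb R^k$ with $u(x)=0$, such that the following hold for all $z,w\in\mathcal D(x)$.*

*(a) There is a unique constant speed geodesic $\gamma_z:[0,1]\to\mathcal M$ from $x$ to $z$, and $\|\overrightarrow{xz}\|=d(x,z)$.*

*(b) As $s\to0$,*
$$u(\gamma_z(s))=s\,\overrightarrow{xz}+o(s),\qquad d(\gamma_z(s),\gamma_w(s))=s\,\|\overrightarrow{xz}-\overrightarrow{xw}\|+o(s).$$

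*(c) As $y\to x$,*
$$d(y,z)^2=d(x,z)^2-2\langle\overrightarrow{xz},u(y)\rangle+o(d(x,y)).$$

*(d) Every tangent cone at $x$ splits off a factor $\mathbb R^k$. Along a subsequence of the scales $r_i$ defining the cone, $u/r_i$ converges to the projection onto this factor.*

By (b), the vectors $\overrightarrow{xz}$ are determined by the distance up to a common linear isometry. On a closed manifold they are the usual logarithms.

### 3.3. The necessary condition at a local minimum

Let now $x$ be a Karcher mean of a random primitive $\mathbf z$ of finite variance.

**The cut locus is negligible.** We have $\sigma^2\ge\sigma^2(x)$ on a ball around $x$, and $\sigma^2\ge0$ elsewhere. Thus $\sigma^2\ge\sigma^2(x)-Cd_x^4$ on $\mathcal M$. Tonelli's theorem and (4) give
$$\mathbf E[\lambda_t(\mathbf z)]=\frac{\sigma^2(x)-P_t\sigma^2(x)}t\le Ct.$$
By (4) again, $\lambda_t(\mathbf z)\ge-C(1+d(x,\mathbf z))$, and this lower bound is integrable. Therefore the positive parts satisfy
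$$\sup_{0<t\le1}\mathbf E\big[\lambda_t(\mathbf z)^+\big]<\infty.\tag{20}$$
By Fatou's lemma, $\liminf_j\lambda_{t_j}(\mathbf z)<+\infty$ almost surely. The series $\sum_jt_j^{1/4}\lambda_{t_j}(\mathbf z)^+$ has finite expectation, so its terms are almost surely bounded. Hence $\mathbf z\in\mathcal D(x)$ almost surely.

**The logarithm is centered.** Let $\bar v=\mathbf E[\overrightarrow{x\mathbf z}]$. For $d(x,y)\le1$, the remainder in Theorem 1(c) is at most $C(1+d(x,z))\,d(x,y)$, with $C$ independent of $z$. Dominated convergence gives
$$\sigma^2(y)=\sigma^2(x)-2\langle\bar v,u(y)\rangle+o(d(x,y)).$$
Take $y=\gamma_w(s)$ with $w\in\mathcal D(x)$, and let $s\to0$. Minimality and Theorem 1(b) give $\langle\bar v,\overrightarrow{xw}\rangle\le0$. Integrating in $w$ against the law of $\mathbf z$ gives $\|\bar v\|^2\le0$. We have proved the main result.

**Theorem 2 (Equation of Karcher means)** *Let $\mathbf z$ be a random primitive of finite variance in an RCD(K,N) space, $N<\infty$, and let $x$ be a Karcher mean of $\mathbf z$. Then*
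$$\Pr\big(\mathbf z\in\mathcal C(x)\big)=0.$$
*In particular, the geodesic from $x$ to $\mathbf z$ is almost surely unique, and the random vector $\overrightarrow{x\mathbf z}$ of Theorem 1 is well defined. It satisfies*
$$\mathbf E\big[\overrightarrow{x\mathbf z}\big]=0.$$

As on manifolds [22], this prevents empirical means from sticking to $x$. If $x$ is also a Karcher mean of $p$ independent measurements $\mathbf z_1,\dots,\mathbf z_p$, then Theorem 2, applied to their empirical law, gives $\sum_i\overrightarrow{x\mathbf z_i}=0$. By the central limit theorem, the probability of this event tends to zero as $p\to\infty$, unless $\mathbf z=x$ almost surely.

### 3.4. The case of complete manifolds

A complete manifold need not have a global Ricci bound. Nevertheless, Theorem 2 implies the theorem of [22] in full, by the following reduction.

Fix $R>0$. For $L=d(x,z)>R$, choose measurably a point $z'$ at distance $R$ from $x$ on a geodesic to $z$. The triangle inequality and the convexity of the square give
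$$d(y,z)^2-d(x,z)^2\le\frac LR\big(d(y,z')^2-d(x,z')^2\big).$$
So $x$ remains a Karcher mean if we replace each such $z$ by $z'$, with weight $L/R$, and renormalize. The new law is supported in $\bar B_R(x)$.

The ball $B_{3R+1}(x)$ can be placed in a closed manifold without changing its Riemannian metric. Theorem 2 and Section 2.1 then show that the usual cut locus has probability zero inside $B_R(x)$, for the new law and hence for the original one. The operation only multiplies $\mathbf E[\overrightarrow{x\mathbf z}]$ by a positive constant, so (1) follows as well.

## 4. REGULARITY OF THE SPACE AT THE MEAN

In Sections 4.2 and 4.3, $x$ is a Karcher mean of a random primitive $\mathbf z$ of finite variance.

### 4.1. Information of the heat kernel at small times

Suppose that $y$ is a regular point, or any point of a noncollapsed space. On each tangent cone at $y$ we then have $m_Y(B_r(o))=r^n$ and $\Delta d_o^2=2n$. The function $\omega_n(4\pi\tau)^{-n/2}e^{-d_o^2/4\tau}$ solves the heat equation in $L^2$ and tends to the Dirac mass at $o$. It is therefore the heat kernel $p_\tau(o,\cdot)$.

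Its information is $c_n-\frac n2\log\tau$, where $c_n$ depends only on $n$. The convergence of heat kernels and (3) give, for each $\tau>0$,
$$J_{\tau t}(y)+\log V(y,\sqrt t)\longrightarrow c_n-\frac n2\log\tau\qquad(t\to0).\tag{21}$$
Thus $\int_t^{\tau t}I_{t'}(y)\,dt'\to\frac n2\log\tau$ for $\tau>1$. By the monotonicity in Section 1.2, this integral lies between $(\tau-1)te^{-2\kappa\tau t}I_{\tau t}(y)$ and $(\tau-1)te^{2\kappa\tau t}I_t(y)$. Letting $\tau$ decrease to $1$, we obtain
$$2tI_t(y)\longrightarrow n.\tag{22}$$

### 4.2. Covariance matrix of a non-singular law

Define the covariance matrix $\Sigma=\mathbf E\big[\overrightarrow{x\mathbf z}\,\overrightarrow{x\mathbf z}^{\,T}\big]$, and let $S\subset\mathbb R^k$ be its range. Put
$$G=\{z\in\mathcal D(x)\setminus\{x\}:\overrightarrow{xz}\in S\}.$$
Then $\mathbf z\in G\cup\{x\}$ almost surely. Assume that the law of $\mathbf z$ is not singular with respect to $m$. Its absolutely continuous part then charges $G$, so $m(G)>0$. We show that $S$ is the whole tangent cone, by comparing two volume estimates.

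**Upper bound for the volume at the mean.** The midpoint $\gamma_z(1/2)$ depends continuously on $z\in G$, by uniqueness of geodesics and properness. By (8), it avoids any given null set for $m$-almost every $z\in G$. By Section 1.3, there is therefore a number $M$ such that the set
$$\{z\in G:\ 1/M\le d(x,z)\le M,\ \ V(\gamma_z(1/2),r)\le Mr^n\text{ for all }r\le1\}$$
has positive probability. By (20), for each $t\le1$ this set contains a point $z$ with $\lambda_t(z)\le\Lambda$, where $\Lambda$ does not depend on $t$. Applying (16) with $\ell=L/2$ gives
$$V(x,r)\le Cr^n\qquad(r\le1).\tag{23}$$

**Lower bound along a needle.** Put $f=d_x^2/2$. By (3) and the Lebesgue differentiation theorem,
$$\partial_tP_tf(y)=\int p_t(y,\cdot)\,d(\Delta f)$$
converges as $t\to0$, for almost every $y$, to the density of the absolutely continuous part of $\Delta f$. Its time average $(P_tf-f)/t$ has the same limit.

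By (8), the needles that meet $G$ in a set of positive length form a set $\mathcal A$ of positive measure. On such a needle $\gamma$, with density $h$, put
$$a_t(s)=\frac{P_tf(\gamma_s)-s^2/2}{t},\qquad\beta_t(s)=\partial_tP_tf(\gamma_s),\qquad a(s)=1+\frac{s\,h'(s)}{h(s)}.$$
After removing a null set from $\mathcal A$, Section 1.4 and (22) give, for almost every $s$,
$$a_t(s)\to a(s),\qquad\beta_t(s)\to a(s),\qquad2tI_t(\gamma_s)\to n.\tag{24}$$

Choose $z\in G$ on the needle, and put $L=d(x,z)$ and $\ell=L/2$. The constants in this paragraph and the next ones may depend on the needle. On $[0,\ell]$ we have $a_t\le C$ by (4). Since $d_x\ge L-\varphi_z$, (9) gives $P_td_x(\gamma_s)\ge s-Ct$, and Jensen's inequality gives $a_t\ge-C$. So $a_t$ is uniformly bounded.

In the notation of Section 2.2,
$$A(f)=s+ta_t',\qquad B(f)=\beta_t,\qquad\|\nabla f\|_\rho^2=s^2+2ta_t.$$
The inequality $Q(f,f)\ge0$ gives $\beta_t^2/N\le C-sa_t'$. Integrating by parts, we see that $\beta_t$ is bounded in $L^2(0,\ell)$. All three limits in (24) therefore hold in $L^1(0,\ell)$.

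Now take $g=f+2t\log\rho$. We have
$$A(g)=s+t(a_t'+2J'),\qquad\|\nabla g\|_\rho^2=s^2+2t(a_t-2\beta_t+2tI).$$
From $Q(g,g)\ge0$ and $A(g)^2\ge s^2+2st(a_t'+2J')$, we deduce
$$(sa_t)'\le a_t+e^{2\kappa t}(a_t-2\beta_t+2tI)+2s|J'|+Cs^2.$$
Let $t\to0$ along a sequence on which $\lambda_t(z)$ is bounded above. The sum of the first two terms on the right tends to $n$ in $L^1(0,\ell)$. By Lemma 1, $J'$ is bounded in $L^2(0,\ell)$. Integrating from $0$ to $s$, we find $s\,a(s)\le ns+Cs^{3/2}$ for almost every $s\in(0,\ell)$. Equivalently,
$$\frac{h'(s)}{h(s)}\le\frac{n-1}s+\frac C{\sqrt s}.$$
Integrating from $s$ to $\ell$ shows that $h(s)/s^{n-1}$ is bounded away from zero on $(0,\ell)$. Hence, for every $\alpha\in\mathcal A$,
$$\eta(\alpha):=\liminf_{r\to0}\,r^{-n}\int_0^rh_\alpha(s)\,ds>0.$$

**Comparison of the two bounds.** Let $\pi_S$ be the orthogonal projection onto $S$. For $\epsilon>0$, put
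$$W_\epsilon=\{y:\|\pi_Su(y)\|\ge(1-\epsilon)\,d(x,y)\}.$$
By Theorem 1(b), an initial segment of every needle of $\mathcal A$ lies in $W_\epsilon$. Fatou's lemma and (8) give
$$\liminf_{r\to0}\,r^{-n}\,m\big(W_\epsilon\cap B_r(x)\big)\ge\int_{\mathcal A}\eta\,d\alpha>0.\tag{25}$$

By Theorem 1(d), any tangent cone at $x$ can be written $Y=S\times Y'$, with base point $o=(0,o')$, so that $\pi_Su/r_i$ converges to the first projection. By (23) and (25), the compact sets
$$\big\{y=(v,y')\in\bar B_1(o):\ \|v\|\ge(1-\epsilon)\,d_Y(o,y)\big\}$$
have measure bounded below by a positive constant independent of $\epsilon$. Hence $m_Y(S\times\{o'\})>0$. The measure of $Y'$ has an atom, so $Y'$ is a point.

Thus every tangent cone is $S=\mathbb R^k$, with a multiple of Lebesgue measure, and $V(x,2r)/V(x,r)\to2^k$. Since (23) and (25) show that $V(x,r)$ is comparable to $r^n$, we conclude that $k=n$.

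**Theorem 3 (Regular mean and full rank covariance)** *Let $\mathbf z$ be a random primitive of finite variance in an RCD(K,N) space of essential dimension $n$, $N<\infty$. Assume that its law is not singular with respect to $m$. Then every Karcher mean $x$ is a regular point, $V(x,r)$ is comparable to $r^n$ as $r\to0$, and $\Sigma$ is a positive definite $n\times n$ matrix.*

### 4.3. Manifold stability in noncollapsed spaces

Suppose now that $m=\mathcal H^N$, and allow the law to be singular. Let $z\in\mathcal D(x)\setminus\{x\}$, let $\gamma$ be the unit speed geodesic from $x$ to $z$, and let $\ell<d(x,z)$.

Since $n=N$, (22) shows that the bounded function $\delta=e^{2\kappa t}-2tI_t(\gamma_s)/N$ tends to zero for every $s$. Along a sequence $t\to0$ on which $\lambda_t(z)$ is bounded above, Lemma 1 gives
$$|J_t(\gamma_\ell)-J_t(x)|\le C\Big(\int_0^\ell\delta\,ds\Big)^{1/2}\longrightarrow0.$$
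By (21), $J_t(\gamma_\ell)-J_t(x)$ tends to $\log\big(\theta(x)/\theta(\gamma_\ell)\big)$. Hence $\theta(\gamma_\ell)=\theta(x)$. Letting $\ell\to d(x,z)$ and using lower semicontinuity, we get $\theta(z)\le\theta(x)$. By Theorem 2, this applies to almost every data point.

**Theorem 4 (Manifold stability)** *Let $x$ be a Karcher mean of a random primitive $\mathbf z$ of finite variance in a noncollapsed RCD(K,N) space. Then*
$$\theta(x)\ge\theta(\mathbf z)\quad\text{almost surely}.$$
*In particular, if $\mathbf z$ is regular with positive probability, then $x$ is regular.*

### 4.4. Examples on simple spaces

**A doubled triangle.** Glue two equilateral triangles along their boundaries, and put equal masses at the three vertices. This is a noncollapsed RCD(0,2) space, and the center of either face is a mean. No geodesic extends past a vertex. If cut points were defined as the points past which geodesics stop minimizing, the cut locus of the mean would have probability one. That classical definition therefore cannot be kept in Theorem 2. Here $\theta(x)=1$ and $\theta(\mathbf z)=1/3$, so the inequality of Theorem 4 can be strict.

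**A tripod.** For equal masses at the tips of three unit segments glued at one end, the mean is the junction. Theorem 1(b) would require three unit vectors at mutual distance $2$. So the lower curvature bound cannot be dropped.

**A normed plane.** The plane with the maximum norm and Lebesgue measure satisfies the curvature-dimension condition CD(0,2), but it is not an RCD space. The origin is a mean of equal masses at $(\pm1,0)$, and it is joined to each of them by infinitely many geodesics. So the curvature-dimension condition alone is not enough.

**A half-plane.** A law of finite variance carried by the boundary line has its mean on that line, where no point is regular. So the hypothesis on the law cannot be removed from Theorem 3.

## 5. DISCUSSION

At a Karcher mean in a finite-dimensional RCD space, the data are represented by a centered Euclidean random vector, as they are on a manifold. Its covariance matrix satisfies $\operatorname{Tr}\Sigma=\sigma^2(x)$. For a non-singular law this matrix is invertible, so the Mahalanobis distance $\overrightarrow{xz}^{\,T}\Sigma^{-1}\overrightarrow{xz}$ of [25] is defined at almost every data point. Its expectation is the essential dimension $n$.

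Our results extend the necessary condition of [25, Theorem 1]. We do not address its sufficiency, which already fails on spheres. We also do not prove that $z\mapsto\overrightarrow{xz}$ is injective on $\mathcal D(x)$. Finally, a central limit theorem for empirical means would require second order information on the variance beyond the bound (20).

## 6. REFERENCES

[1] L. Ambrosio, N. Gigli and G. Savaré. Bakry–Émery curvature-dimension condition and Riemannian Ricci curvature bounds. *Ann. Probab.* 43, 2015.

[2] L. Ambrosio, S. Honda and D. Tewodrose. Short-time behavior of the heat kernel and Weyl's law on RCD\*(K,N) spaces. *Ann. Global Anal. Geom.* 53, 2018.

[3] G. Antonelli, E. Brué and D. Semola. Volume bounds for the quantitative singular strata of non collapsed RCD metric measure spaces. *Anal. Geom. Metr. Spaces* 7, 2019. arXiv:1907.02735.

[4] R. Bamler. Entropy and heat kernel bounds on a Ricci flow background. arXiv:2008.07093, 2020.

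[5] E. Brué and D. Semola. Constancy of the dimension for RCD(K,N) spaces via regularity of Lagrangian flows. *Comm. Pure Appl. Math.* 73, 2020.

[6] F. Cavalletti and A. Mondino. New formulas for the Laplacian of distance functions and applications. *Anal. PDE* 13, 2020.

[7] J. Cheeger. Differentiability of Lipschitz functions on metric measure spaces. *Geom. Funct. Anal.* 9, 1999.

[8] T. Colding and A. Naber. Sharp Hölder continuity of tangent cones for spaces with a lower Ricci curvature bound and applications. *Ann. of Math.* 176, 2012.

[9] T. Colding and A. Naber. Lower Ricci curvature, branching and the bilipschitz structure of uniform Reifenberg spaces. *Adv. Math.* 249, 2013.

[10] E. B. Davies. Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.* 55, 1997.

[11] G. De Philippis and N. Gigli. Non-collapsed spaces with Ricci curvature bounded from below. *J. Éc. polytech. Math.* 5, 2018.

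[12] Q. Deng. Hölder continuity of tangent cones in RCD(K,N) spaces and applications to nonbranching. *Geom. Topol.* 29, 2025.

[13] M. Erbar, K. Kuwada and K.-T. Sturm. On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. *Invent. Math.* 201, 2015.

[14] F. Générau. Laplacian of the distance function on the cut locus on a Riemannian manifold. *Nonlinearity* 33, 2020.

[15] N. Gigli. The splitting theorem in non-smooth context. arXiv:1302.5555, 2013.

[16] N. Gigli. On the differential structure of metric measure spaces and applications. *Mem. Amer. Math. Soc.* 236, 2015.

[17] S. Huckemann. On the meaning of mean shape: manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* 64, 2012.

[18] S. Huckemann and A. Lytchak. Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946, 2026.

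[19] R. Jiang, H. Li and H. Zhang. Heat kernel bounds on metric measure spaces and some applications. *Potential Anal.* 44, 2016.

[20] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30, 1977.

[21] H. Le and D. Barden. On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* 46, 2014.

[22] A. Lytchak and S. Huckemann. Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747, 2025.

[23] L. Ni. The entropy formula for linear heat equation, and Addenda. *J. Geom. Anal.* 14, 2004.

[24] S. Ohta. Barycenters in Alexandrov spaces of curvature bounded below. *Adv. Geom.* 12, 2012.

[25] X. Pennec. Probabilities and statistics on Riemannian manifolds: basic tools for geometric measurements. In *Proc. Nonlinear Signal and Image Processing (NSIP'99)*, 1999.

[26] X. Pennec. Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. *J. Math. Imaging Vision* 25, 2006.

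[27] A. Petrunin. Alexandrov meets Lott–Villani–Sturm. *Münster J. Math.* 4, 2011.

[28] G. Savaré. Self-improvement of the Bakry–Émery condition and Wasserstein contraction of the heat flow in RCD(K,∞) metric measure spaces. *Discrete Contin. Dyn. Syst.* 34, 2014.

[29] T. Yokota. A rigidity theorem in Alexandrov spaces with lower curvature bound. *Math. Ann.* 353, 2012.

[30] H.-C. Zhang and X.-P. Zhu. Ricci curvature on Alexandrov spaces and rigidity theorems. *Comm. Anal. Geom.* 18, 2010.
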